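\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ff}{\mathcal{F}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Contextual Bandits without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

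\begin{document}

\maketitle

\begin{abstract}
We show that a contextual bandit learner needs no random bits when the mean reward belongs to a known finite class $\ff$, even if an adversary chooses the contexts. With $K$ actions and $T$ rounds, a deterministic index rule has regret $O(\sqrt{KT\log|\ff|})$. For $|\ff|\ge K^2$ this is optimal for randomized learners too. Deterministic guarantees of this kind were known for IID contexts and for noiseless ``apple tasting''. Our rule adapts an idea from ambiguous online learning: a hypothesis gains weight whenever the learner makes an unobserved error according to it. For infinite classes, we match the bound of the randomized SquareCB algorithm for every online regression algorithm. Beyond bandits, we derandomize any interactive learner for a finite hypothesis class, multiplying its failure probability by at most the size of the class. Finally, linear and kernel classes can be handled in polynomial time, whereas a general deterministic reduction to online regression needs superpolynomially many calls.
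\end{abstract}

\section{Introduction}

In a contextual bandit problem, the learner repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action only. Under the usual realizability assumption, the mean reward is an unknown function $f^*$ from a known class $\ff$. For finite $\ff$, regret $O(\sqrt{KT\log|\ff|})$ is achievable over $T$ rounds even when the contexts are adversarial \citep{auer02,fosterR20}. The known algorithms with this guarantee draw their actions at random, which is not always an option:

\begin{example}
A lender sees applications one at a time and learns about repayment only for the loans it grants. It is required to publish its decision procedure, so that anyone can recompute each decision from the earlier records. Any random seed is then public, and the applications that arrive may depend on it. In effect, the lender is a deterministic learner facing adversarial contexts.
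\end{example}

The standard deterministic approach is optimism: play the action that is best under the most favorable hypothesis which still fits the data. For general classes this explores too much:

\begin{example}
\label{ex_ucb}
There are $n>T$ contexts and two actions. The ``safe'' action always pays $1/2$. Under hypothesis $f_j$, the ``risky'' action pays $1$ in context $j$ and $0$ elsewhere. An optimistic learner that has only seen zeros tries the risky action in every new context. Its regret can be $T/2$, although $\log|\ff|$ may be as small as $\log(T+1)$.
\end{example}

Fixing the seed of a randomized algorithm such as $\epsilon$-greedy does not work either:

\begin{example}
For the same class, suppose that the learner tries an untested risky action exactly on a predetermined set $S$ of rounds. The adversary picks $f_1$, shows new contexts other than $1$ on $S$, and shows context $1$ on the remaining rounds. The learner loses $1/2$ on every round.
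\end{example}

Nor can the learner extract random bits from the rewards, since the rewards may have no noise. This leads to the question we settle: \emph{is randomization necessary for realizable contextual bandits with adversarial contexts?} For the noiseless binary problem known as apple tasting, \citet{raman24} conjectured that it is not, and \citet{chaseM24} proved this. As far as we know, the general case was open, even if one only asks for regret $\mathrm{poly}(K,\log|\ff|)\cdot T^{0.99}$.

We show that deterministic learners achieve the optimal rate. The idea comes from the Weighted Aggregation Algorithm (WAA), which \citet{kosoy25} designed for ambiguous online learning. In that setting some mistakes are never revealed. The WAA therefore keeps a separate mistake count for each hypothesis, and gives a hypothesis \emph{more} weight the more mistakes were made according to it. A hypothesis that keeps being neglected eventually becomes heavy enough to be acted upon, and so gets tested.

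Bandit regret is unobserved in the same way, so we weight each $f\in\ff$ exponentially in the regret incurred according to $f$. We then play the action that maximizes the weighted \emph{mean} of the predicted reward plus a multiple of its weighted \emph{variance}. For infinite classes, we replace the hypotheses by simulated runs of a regression algorithm on invented labels. For general interactive problems, we replace regret by the damage that each deterministic choice does to a given randomized learner's guarantee.

\subsection*{Related Work}

The closest results are those of \citet{chaseM24} and \citet{kosoy25}. Both give deterministic apple tasting learners with $O(\sqrt{T\log|\ff|})$ mistakes. In our terms, this is the case of two actions and no noise, where one action pays $1/2$ and the other pays $0$ or $1$. \citet{joshi25} use a similar weight update for learning from demonstrations. Chase and Mehalel also show that $k$ adversarially corrupted labels can force about $\sqrt{kT}$ mistakes. Hence stochastic noise cannot be handled by treating it as corruption.

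\citet{xuZ20} give a deterministic algorithm with near-optimal regret for finite classes. However, their analysis needs IID contexts. For adversarial contexts, the regret of optimistic algorithms is controlled by the eluder dimension \citep{russoV13}, which can be of order $|\ff|$. The failure in Example~\ref{ex_ucb} is well known \citep{foster18}. Linear classes have efficient deterministic algorithms \citep{abbasi11,chu11,kirschnerK18}, but their bounds depend on the dimension, or an effective dimension, and are vacuous for the unit ball of a general Hilbert space.

\citet{fosterR20}, building on \citet{abeL99}, reduce contextual bandits to online regression. Their SquareCB algorithm turns square loss regret $B$ into bandit regret $O(\sqrt{KTB})$. It is randomized, and it is the benchmark that we match for infinite classes.

Feel-Good Thompson sampling \citep{zhang22} uses exponential weights tilted towards hypotheses that promise a high reward. Such weights were later combined with other decision rules \citep{foster23,neu24}. Our weights are close to these, and our treatment of noise is the standard one from that literature. Those algorithms sample their actions, whereas the variance bonus makes sampling unnecessary.

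\citet{bendavid94} show that randomization does not help an online algorithm against an adaptive offline adversary. Their setting has neither chance moves nor a hidden hypothesis. Theorem~\ref{thm_general} is an analogue that allows both. Its proof is a form of the method of pessimistic estimators \citep{raghavan88}. Our algorithm for linear classes uses the matrix version of that method \citep{wigdersonX08,tropp12}.

Section~\ref{sec_setting} fixes the model and Section~\ref{sec_main} states the regret bounds. Section~\ref{sec_vba} presents the algorithm behind them. Section~\ref{sec_general} treats general interactive problems, and Section~\ref{sec_comp} treats computation. The proofs are in the appendices.

\section{Setting}
\label{sec_setting}

Let $X$ be a set of \emph{contexts}, let $[K]:=\{1,\dots,K\}$ be the set of \emph{actions}, where $K\ge2$, and let $\ff\subseteq\{X\times[K]\to[0,1]\}$ be non-empty. The horizon $T\ge1$ is known. First, the adversary secretly picks $f^*\in\ff$. Then, for $t=1,\dots,T$:

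\begin{enumerate}
\item The adversary presents a context $x_t\in X$.
\item The learner picks an action $a_t\in[K]$.
\item The adversary picks a distribution on $[-1,1]$ with mean zero, and $\xi_t$ is drawn from it.
\item The learner observes the reward $r_t:=f^*(x_t,a_t)+\xi_t$.
\end{enumerate}

The adversary knows the learner, may randomize, and may base each choice on everything that happened before it.\footnote{All functions and strategies are assumed measurable. Ties are broken in a fixed order.} The model covers all reward distributions on $[0,1]$ with the right means, including noiseless rewards. We will repeatedly use Hoeffding's lemma: conditionally on the past, $x_t$ and $a_t$,
\begin{equation}
\label{eq_hoeffding}
\E\, e^{c\xi_t}\le e^{c^2/2}\qquad\text{for all }c\in\R.
\end{equation}

A \emph{deterministic learner} is a mapping $(X\times[K]\times[-1,2])^{<T}\times X\to[K]$. A \emph{randomized learner} outputs a distribution over $[K]$ instead. For $v\in[0,1]^K$ and $a\in[K]$, let $\gap(v,a):=\max_b v(b)-v(a)$. The \emph{regret} is
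\[ \Reg:=\sum_{t=1}^T\gap(f^*(x_t,\cdot),a_t). \]
The learner cannot compute this quantity. It can, however, compute what the regret would be under any given $f\in\ff$.

We measure the complexity of an infinite class by how well it can be learned with full feedback.

\begin{definition}
A \emph{regression algorithm} is a mapping $G:(X\times[K]\times[-1,2])^{<T}\times(X\times[K])\to\R$. It has \emph{regret $B$ for $\ff$} if for all $0\le n\le T$, all sequences $(x_t,b_t,z_t)_{t\le n}$ in $X\times[K]\times[-1,2]$ and all $f\in\ff$,
\begin{equation}
\label{eq_regression}
\sum_{t\le n}(G_t-z_t)^2-\sum_{t\le n}(f(x_t,b_t)-z_t)^2\le B.
\end{equation}
Here, $G_t$ is the prediction of $G$ at $(x_t,b_t)$ given the first $t-1$ examples.
\end{definition}

\section{Main Results}
\label{sec_main}

We begin with finite classes.

\begin{theorem}
\label{thm_finite}
Let $2\le|\ff|<\infty$. There is a deterministic learner such that, against every adversary,
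\[ \E[\Reg]\le5\sqrt{KT\ln|\ff|}. \]
For every $\delta\in(0,1)$, there is also a deterministic learner with $\Reg\le5\sqrt{KT\ln(|\ff|/\delta)}$ with probability at least $1-\delta$. Both use $O(K|\ff|)$ operations per round.
\end{theorem}

(Proved in Appendix~\ref{apx_finite}.) \citet{agarwal12} proved a lower bound that matches this up to a factor of $\sqrt{\log K}$. With adaptive contexts that factor can be removed, using the construction of \citet{chaseIM25} for bandits with expert advice. We record the realizable version.

\begin{proposition}
\label{prp_lower}
There is an absolute constant $c>0$ with the following property. For $K\ge4$, $N\ge K^2$ and $T\ge K\ln N$, there is a class with $|\ff|\le N$ on which every randomized learner has $\E[\Reg]\ge c\sqrt{KT\ln N}$ against some adversary.
\end{proposition}

(Proved in Appendix~\ref{apx_lower}.) Combining the two statements gives

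\begin{corollary}
For $K$, $N$ and $T$ as in Proposition~\ref{prp_lower}, the worst minimax expected regret over classes of size at most $N$ is $\Theta(\sqrt{KT\log N})$, for deterministic and randomized learners alike.
\end{corollary}

Next, we remove the finiteness assumption. Up to the constant, the following is the guarantee of SquareCB. No logarithmic factor is lost.

\begin{theorem}
\label{thm_regression}
Suppose that some regression algorithm has regret $B$ for $\ff$. Then, for every $\delta\in(0,1)$, there is a deterministic learner such that, against every adversary, with probability at least $1-\delta$,
\[ \Reg\le10\sqrt{KT\left(B+\ln\frac2\delta\right)}. \]
\end{theorem}

(Proved in Appendix~\ref{apx_regression}.) In particular, every class that admits online regression with sublinear regret also admits a deterministic bandit learner with sublinear regret.

\begin{example}
Suppose that the sequential entropy of $\ff$ at scale $\alpha$ is $O(\alpha^{-p})$, with $0<p<2$. Then one can take $B=\tilde O(T^{p/(2+p)})$ \citep{rakhlinS14}. Theorem~\ref{thm_regression} gives a deterministic learner with regret $\tilde O(\sqrt K\,T^{(1+p)/(2+p)})$, whatever the eluder dimension of $\ff$ is.
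\end{example}

\section{Variance Bonus Algorithm}
\label{sec_vba}

Theorems~\ref{thm_finite} and~\ref{thm_regression} are both attained by the Variance Bonus Algorithm (VBA, Algorithm~\ref{alg_vba}). It has a parameter $\mu\in(1,2]$ and works with a finite set of weighted ``experts''. On round $t$, after $x_t$ is shown, each expert $e$ issues a forecast $v_t^e\in[0,1]^K$ of the mean rewards. The forecasts are deterministic functions of what the learner has seen. For a finite class, the experts are the functions $f\in\ff$, with initial weights $1/|\ff|$ and forecasts $f(x_t,\cdot)$.

\begin{algorithm}[t]
\caption{Variance Bonus Algorithm (VBA)}\label{alg_vba}
\KwIn{$\mu\in(1,2]$, experts with positive weights $W(e)$ that sum to $1$}
$\gamma\leftarrow1/(9(\mu-1))$\;
\For{$t=1$ \KwTo $T$}{
  Receive $x_t$ and the forecasts $v^e_t$\;
  $w_t\leftarrow W/\sum_eW(e)$\;
  \For{$a\in[K]$}{
    $m_t(a)\leftarrow\sum_ew_t(e)\,v_t^e(a)$\;
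    $s_t(a)\leftarrow\sum_ew_t(e)\,(v_t^e(a)-m_t(a))^2$\;
  }
  Play $a_t\leftarrow\argmax_a\,(m_t(a)+\gamma s_t(a))$ and observe $r_t$\;
  \For{each expert $e$}{
    $W(e)\leftarrow W(e)\cdot\mu^{\gap(v_t^e,a_t)}\cdot\exp\left(-\frac14(v_t^e(a_t)-r_t)^2\right)$\;
  }
}
\end{algorithm}

The update has two factors. The first is the WAA's increase for unobserved errors. The second is a soft form of falsification, suitable for noisy rewards.

To see the connection with the WAA's decision rule, consider apple tasting. Let $q$ be the normalized weight of the experts that forecast $1$ for the risky action. The VBA plays that action when $q+\gamma q(1-q)$ exceeds $1/2$. This is a weighted vote with a threshold of order $\mu-1$, as in the WAA. For general rewards, the rule is justified by the following inequality, which can be viewed as a dual form of the inverse gap weighting of \citet{abeL99}.

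\begin{lemma}
\label{lem_max}
Let $v$ be a random vector in $[0,1]^K$ whose coordinates have means $m(a)$ and variances $s(a)$. For every $\gamma>0$,
\[ \E\max_av(a)\le\max_a\,(m(a)+\gamma s(a))+\frac K{4\gamma}. \]
\end{lemma}

(Proved in Appendix~\ref{apx_finite}.) It follows that the average gap of $a_t$, according to the experts, is at most $\gamma s_t(a_t)+K/(4\gamma)$. Thus the first factor of the update can only add much weight when the experts disagree about $a_t$. But in that case many of them are wrong about $a_t$, and the second factor removes the added weight in expectation.

We now define the experts for a possibly infinite class, given a regression algorithm $G$. Following \citet{bendavid09}, \citet{kosoy25} builds experts by running a full-information learner on its own predictions, with a few corrections. We use a weighted variant of this idea, which avoids discretizing the values of $\ff$.

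For $u\in[0,1]$, let $\beta_u$ be the distribution on $\{-1,2\}$ with mean $u$, so that $\beta_u(2)=(1+u)/3$. The experts on round $t$ are the sequences
\[ e=(b_s,z_s)_{s<t}\in([K]\times\{-1,2\})^{t-1}. \]
We start from the empty sequence, with weight $1$. The forecast $v_t^e(a)$ is the prediction of $G$ at $(x_t,a)$ given the invented examples $(x_s,b_s,z_s)_{s<t}$, clipped to $[0,1]$. After the weight update of round $t$, each expert $e$ is replaced by its $2K$ extensions. The extension by $(b,z)$ inherits the fraction
\begin{equation}
\label{eq_split}
p_t(b)\,\beta_{v_t^e(b)}(z),\qquad\text{where }p_t(b):=\frac1{2K}+\frac12\mathbf 1_{b=a_t},
\end{equation}
of the weight of $e$. All extensions are kept, so the learner remains deterministic. The real rewards are never given to $G$. They only affect the weights.

\section{Beyond Bandits}
\label{sec_general}

The weighting idea applies to interactive problems in general. As in ambiguous online learning, we allow a hypothesis to leave part of the environment's behavior unspecified.

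Fix a finite action set $[K]$, a countable set $O$ of observations, and a finite set $\hh$ of hypotheses. A \emph{play} is a sequence $o_0a_1o_1\dots a_To_T$, and a \emph{history} is a prefix of a play. A learner chooses each action, possibly at random, as a function of the history. Each $h\in\hh$ comes with two objects:

\begin{itemize}
\item For each history $s$ at which an observation is due, a non-empty set $h(s)$ of distributions on $O$.
\item A cost function $c_h$ from plays to $[0,1]$.
\end{itemize}

An \emph{$h$-environment} selects an element of $h(s)$ at each such $s$, and the next observation is drawn from it. For a learner $A$, let $\Risk_h(A)$ be the supremum of $\E[c_h]$ over all $h$-environments.

For example, an observation may consist of a reward and the next context, $h(s)$ may constrain only the mean of the reward, and $c_h$ may indicate that the regret under $h$ exceeds a given bound.

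\begin{theorem}
\label{thm_general}
Let $R$ be a randomized learner and $\pi$ a distribution on $\hh$ with full support. There is a deterministic learner $A$ such that for all $h\in\hh$,
\[ \Risk_h(A)\le\frac{\Risk_h(R)}{\pi(h)}. \]
\end{theorem}

(Proved in Appendix~\ref{apx_general}.) Taking $\pi$ uniform, we obtain

\begin{corollary}
\label{crl_general}
Suppose that a randomized learner meets some guarantee with probability at least $1-\delta/|\hh|$, for every $h$ and every $h$-environment. Then a deterministic learner meets it with probability at least $1-\delta$.
\end{corollary}

So, in a bound that depends on $\log(|\hh|/\delta)$, derandomization at most doubles the logarithm. The factor $|\hh|$ cannot be improved. To see this, take $T=1$, $\hh=[K]$ and uninformative observations, and let $c_h$ indicate that $a_1=h$. A uniformly random action has risk $1/K$ under every $h$, while each fixed action has risk $1$ under some $h$.

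It matters that the environment selects its distribution separately after each action. \citet[Proposition~3]{krishnamurthy18} show that randomization is necessary when an arbitrary offset, common to all actions, is added to the rewards on each round. The requirement that the offset be common ties different actions together, so that model falls outside our definition.

Theorem~\ref{thm_general} uses the value function of the whole game. When each hypothesis fixes the law of the observations, a one-round rule suffices. Suppose that the contexts are adversarial, and that under $h$, playing $a$ in context $x$ yields an observation from $P_h(x,a)$ and an unobserved regret $g_h(x,a)\in[0,1]$. This includes stochastic partial monitoring, as well as episodic reinforcement learning with policies as actions. Let $D^2(P,Q):=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$, and let $P_w:=\sum_hw(h)P_h$ for a distribution $w$ on $\hh$. The \emph{decision-estimation coefficient} of \citet{foster21} is
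\[ \dec_\gamma:=\sup_{x,w}\ \min_{p}\ \max_{h\in\hh}\ \E_{a\sim p}\left[g_h(x,a)-\gamma D^2(P_h(x,a),P_w(x,a))\right], \]
where $p$ ranges over distributions on $[K]$. Their randomized algorithm has regret of order $T\dec_\gamma+\gamma\log(|\hh|/\delta)$. Although the coefficient is defined using mixed actions, we have

\begin{proposition}
\label{prp_dec}
For every $\gamma\ge1/8$ there is a deterministic learner such that, for every true hypothesis $h^*$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[ \sum_{t=1}^Tg_{h^*}(x_t,a_t)\le\frac32T\dec_\gamma+12\gamma\ln\frac{|\hh|}\delta. \]
\end{proposition}

(Proved in Appendix~\ref{apx_general}.)

\section{Computation and an Additional Lower Bound}
\label{sec_comp}

SquareCB makes $K$ calls to $G$ per round, while the learner of Theorem~\ref{thm_regression} makes exponentially many. For linear classes, this cost can be avoided.

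Let $\phi$ map $X\times[K]$ into the unit ball of a real Hilbert space. We call $\ff$ \emph{linear} if each $f\in\ff$ has the form $f=\langle\theta,\phi(\cdot,\cdot)\rangle$ with $\|\theta\|\le1$.

\begin{theorem}
\label{thm_linear}
Let $\ff$ be linear and let $G$ have regret $B$ for $\ff$. For every $\delta\in(0,1)$ there is a deterministic learner such that, against every adversary, with probability at least $1-\delta$,
\[ \Reg\le11\sqrt{KT\left(B+\ln\frac{2KT}\delta\right)}. \]
It makes $K$ calls to $G$ per round, and uses $\mathrm{poly}(K,T)$ inner products of feature vectors and operations on real numbers.
\end{theorem}

(Proved in Appendix~\ref{apx_linear}.) Online gradient descent has $B=O(\sqrt T)$, and in dimension $d$ the Vovk--Azoury--Warmuth forecaster has $B=O(d\log(T+1))$ \citep[see][]{cesaL06}. We thus get efficient deterministic learners with regret $\tilde O(K^{1/2}T^{3/4})$ for every bounded kernel, and $\tilde O(\sqrt{KdT})$ in dimension $d$.

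No such result is possible for a general regression algorithm used as a black box. A \emph{deterministic reduction with $q$ calls} is a deterministic learner that is not told $\ff$, but may evaluate $G$ at most $q$ times in total. It may do so on arbitrary inputs, including invented histories.

\begin{theorem}
\label{thm_blackbox}
Let $K=2$, $X=[T]$, $q\ge1$ and $B:=20+40\ln(T+2)\ln(4qT)$. For every deterministic reduction with $q$ calls, there are a class $\ff$, a regression algorithm with regret $B$ for $\ff$, and a noiseless adversary, for which $\Reg\ge T/8$.
\end{theorem}

(Proved in Appendix~\ref{apx_blackbox}.) When $q$ is polynomial in $T$, SquareCB has regret $O(\sqrt T\log T)$ on these same instances.

\section{Conclusion}

Under realizability, deterministic contextual bandit learners attain the optimal worst-case regret for finite classes, and the SquareCB bound for all classes. A random action protects the learner against every hypothesis at once, in expectation. A deterministic learner gets the same protection by recording how much its choices have cost under each hypothesis, and favoring the hypotheses that have fared worst. Keeping this record can be expensive, and Theorem~\ref{thm_blackbox} shows that for black-box reductions the expense is unavoidable. Several questions remain:

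\begin{itemize}
\item Which other classes have efficient deterministic learners? Theorem~\ref{thm_linear} relies on the squared error being a quadratic form.
\item Theorem~\ref{thm_finite} is optimal in the worst case over classes. For each individual finite class, are the deterministic and randomized minimax regrets within a factor of $\mathrm{poly}(K,\log|\ff|,\log T)$?
\item Sublinear regression regret is sufficient for deterministic learnability. What condition is both necessary and sufficient?
\end{itemize}

\appendix

\section{Regret Bound for the VBA}
\label{apx_finite}

Here we prove Lemma~\ref{lem_max} and Theorem~\ref{thm_finite}. For the lemma, we bound separately how far each coordinate can overshoot its own index.

\begin{proof}[Proof of Lemma~\ref{lem_max}]
Let $U:=\max_a(m(a)+\gamma s(a))$. Pointwise,
\[ \max_av(a)-U\le\sum_a\big(v(a)-m(a)-\gamma s(a)\big)_+. \]
If $s(a)=0$, the term for $a$ is almost surely zero. Otherwise, we use the inequality $(y-c)_+\le y^2/(4c)$, which holds for all $y\in\R$ and $c>0$ because $(y-2c)^2\ge0$. With $y=v(a)-m(a)$ and $c=\gamma s(a)$, it shows that the term has expectation at most $1/(4\gamma)$. Summing over $a$ gives the claim.
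\end{proof}

Write $\eta:=\mu-1$, and let $d_t^e:=v_t^e(a_t)-f^*(x_t,a_t)\in[-1,1]$ be the error of expert $e$ on the action played. Let $W_t$ denote the weights at the end of round $t$, and define
\[ Z_t:=\exp\Big(\frac14\sum_{s\le t}\xi_s^2\Big)\sum_eW_t(e),\qquad Z_0=1. \]
The next lemma says that this rescaled total weight grows only at second order in $\eta$. Splitting an expert does not change the total, so the lemma applies to both sets of experts in Section~\ref{sec_vba}. It does not assume that any expert is correct.

\begin{lemma}
\label{lem_potential}
Against every adversary, $\E[Z_T]\le\exp(\frac94K\eta^2T)$.
\end{lemma}

\begin{proof}
We have $(v_t^e(a_t)-r_t)^2-\xi_t^2=(d_t^e)^2-2d_t^e\xi_t$, and hence
\[ \frac{Z_t}{Z_{t-1}}=\sum_ew_t(e)\,\mu^{\gap(v_t^e,a_t)}\exp\Big(-\frac14(d_t^e)^2+\frac12d_t^e\xi_t\Big). \]
Let $\E_t$ denote expectation conditional on the past, $x_t$ and $a_t$. By \eqref{eq_hoeffding}, the conditional expectation of the exponential is at most $\exp(-(d_t^e)^2/8)$. For $y\in[0,1]$, convexity gives $\mu^y\le1+\eta y$ and $e^{-y/8}\le1-(1-e^{-1/8})y\le1-y/9$. Multiplying these bounds and dropping the negative cross term,
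\[ \E_t\frac{Z_t}{Z_{t-1}}\le1+\eta\sum_ew_t(e)\gap(v_t^e,a_t)-\frac19\sum_ew_t(e)(d_t^e)^2. \]
The last sum is the mean squared distance of $v_t^e(a_t)$ from a constant, so it is at least $s_t(a_t)$. Since $1/9=\eta\gamma$, we get
\[ \E_t\frac{Z_t}{Z_{t-1}}\le1+\eta\Big(\sum_ew_t(e)\max_av_t^e(a)-m_t(a_t)-\gamma s_t(a_t)\Big)\le1+\frac{\eta K}{4\gamma}=1+\frac94K\eta^2. \]
The second inequality is Lemma~\ref{lem_max} together with the choice of $a_t$. Iterating over $t$ completes the proof.
\end{proof}

The total weight is at least the weight of $f^*$, which is exponential in the true regret. This gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm_finite}]
The contribution of $f^*$ to $Z_T$ is exactly $\mu^{\Reg}/|\ff|$. By Lemma~\ref{lem_potential} and Markov's inequality, with probability at least $1-\delta$,
\[ \Reg\le\frac{L+\frac94K\eta^2T}{\ln\mu},\qquad\text{where }L:=\ln\frac{|\ff|}\delta. \]
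By Jensen's inequality, the same bound holds for $\E[\Reg]$ with $L:=\ln|\ff|$.

In either case, if $L>KT$ then the theorem follows from $\Reg\le T$. Otherwise, set $\eta:=\frac23\sqrt{L/(KT)}\le1$. The numerator is then $2L$, and $\ln\mu\ge\eta\ln2$. Hence the bound is at most $(3/\ln2)\sqrt{KTL}\le5\sqrt{KTL}$. The operation count is immediate from Algorithm~\ref{alg_vba}.
\end{proof}

\section{Reduction to Online Regression}
\label{apx_regression}

Here we prove Theorem~\ref{thm_regression}. There is no longer a single correct expert, so we compare with a distribution $\rho$ over experts, under which the invented labels have the true means. The regression guarantee makes the forecasts accurate on average under $\rho$. The same accuracy bounds the KL divergence between $\rho$ and the splitting weights \eqref{eq_split}, because those weights draw the labels from the forecasts.

\begin{proof}[Proof of Theorem~\ref{thm_regression}]
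Let $L:=B+\ln(2/\delta)$. As before, we may assume $L\le KT$. Run the VBA with $\eta:=\frac23\sqrt{L/(KT)}$ and the experts built from $G$. Write $f_t:=f^*(x_t,\cdot)$.

Fix any realized sequence $(x_t,a_t,r_t)_{t\le T}$. For a final expert $e=(b_t,z_t)_{t\le T}$, let $v_t^e$ and $d_t^e$ refer to its prefix of length $t-1$. Define two distributions on the final experts, both with full support:
\[ \pi(e):=\prod_{t\le T}p_t(b_t)\,\beta_{v_t^e(b_t)}(z_t),\qquad\rho(e):=\prod_{t\le T}p_t(b_t)\,\beta_{f_t(b_t)}(z_t). \]
The update rule gives
\[ Z_T=\sum_e\pi(e)\exp\Big(\sum_t\Big[\gap(v_t^e,a_t)\ln\mu-\frac14(d_t^e)^2+\frac12d_t^e\xi_t\Big]\Big). \]
Let $\Gamma:=\E_\rho\sum_t\gap(v_t^e,a_t)$ and $\bar d_t:=\E_\rho\, d_t^e$. Writing $Z_T$ as an expectation under $\rho$ and applying Jensen's inequality to the logarithm, we get
\begin{equation}
\label{eq_jensen}
\Gamma\ln\mu\le\ln Z_T+\KL(\rho\|\pi)+\frac14\E_\rho\sum_t(d_t^e)^2-\frac12\sum_t\bar d_t\xi_t.
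\end{equation}

Under $\rho$, the label $z_t$ has mean $f_t(b_t)$ given $b_t$ and the earlier coordinates. Taking the $\rho$-expectation of \eqref{eq_regression} therefore yields $\E_\rho\sum_t(G_t-f_t(b_t))^2\le B$. Clipping $G_t$ to $[0,1]$ can only decrease each term, and $b_t$ is independent of the earlier coordinates. Hence
\begin{equation}
\label{eq_accuracy}
\E_\rho\sum_t\sum_bp_t(b)\,(v_t^e(b)-f_t(b))^2\le B.
\end{equation}
Since $p_t(a_t)\ge1/2$, and $p_t(b)\ge1/(2K)$ for all $b$, it follows that
\begin{equation}
\label{eq_consequences}
\sum_t\bar d_t^{\,2}\le\E_\rho\sum_t(d_t^e)^2\le2B,\qquad\E_\rho\sum_t\|v_t^e-f_t\|_\infty^2\le2KB.
\end{equation}
For $u,u'\in[0,1]$, both probabilities of $\beta_{u'}$ lie in $[1/3,2/3]$. Bounding the KL divergence by the $\chi^2$ divergence,
\[ \KL(\beta_u\|\beta_{u'})\le\frac{(u-u')^2/9}{2/9}=\frac12(u-u')^2. \]
By the chain rule and \eqref{eq_accuracy}, $\KL(\rho\|\pi)\le B/2$.

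All of the above holds for every realized sequence. We now bound the two random terms in \eqref{eq_jensen}. By Lemma~\ref{lem_potential} and Markov's inequality, with probability at least $1-\delta/2$,
\[ \ln Z_T\le L+\ln\frac2\delta. \]
The number $\bar d_t$ involves only the first $t-1$ coordinates of $e$, so it is determined by $(x_s,a_s)_{s\le t}$. By \eqref{eq_hoeffding}, the variable $\exp(-\frac12\sum_t\bar d_t\xi_t-\frac18\sum_t\bar d_t^{\,2})$ has expectation at most $1$. Using \eqref{eq_consequences}, with probability at least $1-\delta/2$,
\[ -\frac12\sum_t\bar d_t\xi_t\le\frac B4+\ln\frac2\delta. \]
When both events hold, \eqref{eq_jensen} gives $\Gamma\ln\mu\le L+\frac54B+2\ln(2/\delta)\le3L$. Since $\ln\mu\ge\eta\ln2$, we obtain $\Gamma\le\frac9{2\ln2}\sqrt{KTL}$.

Finally, $|\gap(v,a)-\gap(v',a)|\le2\|v-v'\|_\infty$. By Cauchy--Schwarz and \eqref{eq_consequences},
\[ \Reg\le\Gamma+2\,\E_\rho\sum_t\|v_t^e-f_t\|_\infty\le\Big(\frac9{2\ln2}+2\sqrt2\Big)\sqrt{KTL}\le10\sqrt{KTL}. \qedhere \]
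\end{proof}

\section{Lower Bound for Finite Classes}
\label{apx_lower}

Here we prove Proposition~\ref{prp_lower}, following the idea of \citet{chaseIM25}. The actions are grouped in pairs. In one special pair, an unknown coordinate of the context indicates a slightly better action. The part of the context that belongs to a pair is refreshed only when the pair is played. The learner must then test the pairs one by one, and each test is a search over many coordinates.

\begin{proof}[Proof of Proposition~\ref{prp_lower}]
Let $k:=\lfloor K/2\rfloor\ge2$, $n:=\lfloor N/k\rfloor$, $m:=\lceil3T/(2k)\rceil$ and
\[ \epsilon:=\frac12\sqrt{\frac{\ln(1+n/9)}m}. \]
Since $m\ge3\ln N$, we have $\epsilon\le1/2$. Label $2k$ of the actions by $(i,\sigma)\in[k]\times\{\pm1\}$, and let $X:=\{\pm1\}^{k\times n}$. For $i\in[k]$ and $j\in[n]$, let $f_{ij}(x,(i,\sigma)):=\frac12+\epsilon\sigma x_{ij}$, and let $f_{ij}$ equal $1/2$ on all actions outside pair $i$. These $kn\le N$ functions form $\ff$.

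Each pair $i'$ has its own independent IID sequence $(y^{i',l},u^{i',l})_{l\ge1}$, where $y^{i',l}$ is uniform in $\{\pm1\}^n$ and $u^{i',l}\in\{\pm1\}$. If the pair has been played $l-1$ times so far, then row $i'$ of the context is $y^{i',l}$, and playing $(i',\sigma)$ gives reward $(1+\sigma u^{i',l})/2$. Under the law $Q_0$, every $u$ is uniform and independent of its $y$. The law $Q_{ij}$ differs only for pair $i$, where $\Pr[u=1\mid y]=\frac12+\epsilon y_j$. Thus $Q_{ij}$ defines a valid adversary with $f^*=f_{ij}$.

Fix a learner and let $T_i$ be the number of plays of pair $i$. Choose $i$ with $\E_{Q_0}T_i\le T/k$. By Markov's inequality, $Q_0[T_i<m]\ge1/3$. The event $T_i<m$ depends on the sequence of pair $i$ only through its first $m$ entries. On those entries, the likelihood ratio of $\bar Q:=\frac1n\sum_jQ_{ij}$ to $Q_0$ is
\[ J=\frac1n\sum_{j}\prod_{l\le m}\big(1+2\epsilon u^{i,l}y^{i,l}_j\big). \]
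Under $Q_0$, the $n$ products are independent, with mean $1$ and variance $(1+4\epsilon^2)^m-1\le n/9$. So $J$ has variance at most $1/9$, and the total variation distance on these entries is $\frac12\E_{Q_0}|J-1|\le1/6$. It follows that $Q_{ij}[T_i<m]\ge1/6$ for some $j$.

On this event, $T_i<3T/(2k)\le3T/4$. Every round spent outside pair $i$ costs $\epsilon$, so $\E_{Q_{ij}}[\Reg]\ge\epsilon T/24$. Finally, $m\le8T/K$ and $n\ge\sqrt N$, and by concavity $\ln(1+n/9)\ge\frac19\ln(1+n)\ge\frac1{18}\ln N$. Hence $\epsilon\ge\frac1{24}\sqrt{K\ln N/T}$, which proves the claim.
\end{proof}

\section{General Interactive Problems}
\label{apx_general}

Here we prove Theorem~\ref{thm_general} and Proposition~\ref{prp_dec}.

For the theorem, consider the worst-case expected cost under $h$ if $R$ takes over from the current history. Replacing the next random action by a fixed one multiplies this value by some ratio, and we multiply the weight of $h$ by the same ratio. The ratios average to $1$ under $R$, so some action does not increase the total weight. Hence the product of all the ratios for $h$ never exceeds $1/\pi(h)$. Observations do not change the weights, so no likelihoods are needed.

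\begin{proof}[Proof of Theorem~\ref{thm_general}]
Define $V_h$ on histories by backward recursion. On plays, $V_h:=c_h$. At other histories,
\[ V_h(s):=\begin{cases}\sum_aR(a\mid s)\,V_h(sa)&\text{if an action is due,}\\[2pt] \sup_{P\in h(s)}\sum_oP(o)\,V_h(so)&\text{if an observation is due.}\end{cases} \]
Let $\lambda$ be the empty history. Against $R$, an environment that always comes within $\epsilon$ of the supremum has expected cost at least $V_h(\lambda)-(T+1)\epsilon$. Hence $V_h(\lambda)\le\Risk_h(R)$.

Let $\kappa_h(s,a):=V_h(sa)/V_h(s)$ if $V_h(s)>0$, and $\kappa_h(s,a):=1$ otherwise. In both cases, $\sum_aR(a\mid s)\kappa_h(s,a)=1$. Define weights by
\[ W_h(\lambda):=\pi(h),\qquad W_h(sa):=W_h(s)\,\kappa_h(s,a),\qquad W_h(so):=W_h(s). \]
The average of $\sum_hW_h(sa)$ over $a\sim R(\cdot\mid s)$ equals $\sum_hW_h(s)$. Let $A(s)$ be the first action in the support of $R(\cdot\mid s)$ for which $\sum_hW_h(sa)\le\sum_hW_h(s)$. Then $W_h\le1$ on every history consistent with $A$.

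Fix $h$ and an $h$-environment, and consider only the histories that have positive probability when $A$ plays against it. If $V_h(s)=0$, then $V_h$ also vanishes at all such continuations of $s$. This follows from the recursion, because $A$ stays in the support of $R$ and the environment stays in $h(s)$. Consequently, $V_h(s)>0$ implies $W_h(s)>0$. Define
\[ U(s):=\begin{cases}V_h(s)/W_h(s)&\text{if }V_h(s)>0,\\0&\text{otherwise.}\end{cases} \]
An action of $A$ either leaves $U$ unchanged or makes it zero. An observation leaves $W_h$ unchanged and does not increase $V_h$ in expectation. So $U$ is a supermartingale. At the end of the play, $c_h=V_h\le U$ because $W_h\le1$. Therefore,
\[ \E[c_h]\le U(\lambda)=\frac{V_h(\lambda)}{\pi(h)}\le\frac{\Risk_h(R)}{\pi(h)}. \qedhere \]
\end{proof}

The proof of Proposition~\ref{prp_dec} parallels that of Lemma~\ref{lem_potential}. Once the weights are fixed, the learner only has to do well against an average of hypotheses, and for that a pure action is as good as a mixed one.

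\begin{proof}[Proof of Proposition~\ref{prp_dec}]
Let $\eta:=1/(8\gamma)\le1$ and $\mu:=1+\eta$. Abbreviate $g_h^t:=g_h(x_t,a_t)$ and $P_h^t:=P_h(x_t,a_t)$, and let $o_t$ be the observation on round $t$. The learner uses the distribution
\[ w_t(h)\propto\prod_{s<t}\mu^{g_h^s}\sqrt{P_h^s(o_s)} \]
and plays an action $a$ minimizing $\E_{h\sim w_t}[g_h(x_t,a)-\gamma D^2(P_h(x_t,a),P_{w_t}(x_t,a))]$. This minimum is at most $\dec_\gamma$, since a minimum over $a$ is at most any average over $a$, and an average over $h$ is at most the maximum. Define
\[ Z_t:=\frac1{|\hh|}\sum_h\prod_{s\le t}\mu^{g_h^s}\sqrt{\frac{P_h^s(o_s)}{P_{h^*}^s(o_s)}}. \]
Conditionally on the past, $x_t$ and $a_t$,
\[ \E\frac{Z_t}{Z_{t-1}}=\E_{h\sim w_t}\Big[\mu^{g_h^t}\Big(1-\frac12D^2(P_h^t,P_{h^*}^t)\Big)\Big]\le1+\E_{h\sim w_t}\Big[\eta g_h^t-\frac12D^2(P_h^t,P_{h^*}^t)\Big]. \]
By the triangle inequality for $D$ and the convexity of $D^2$,
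\[ \E_{h\sim w_t}D^2(P_h^t,P_{w_t}^t)\le2\,\E_{h\sim w_t}D^2(P_h^t,P_{h^*}^t)+2D^2(P_{h^*}^t,P_{w_t}^t)\le4\,\E_{h\sim w_t}D^2(P_h^t,P_{h^*}^t). \]
Since $1/8=\eta\gamma$, the conditional expectation of $Z_t/Z_{t-1}$ is at most $1+\eta\dec_\gamma$. Also, $Z_T\ge\mu^{\sum_tg_{h^*}^t}/|\hh|$. By Markov's inequality, with probability at least $1-\delta$,
\[ \sum_tg_{h^*}^t\le\frac{\eta T\dec_\gamma+\ln(|\hh|/\delta)}{\ln\mu}. \]
Taking $w$ to be a point mass shows that $\dec_\gamma\ge0$. The claim now follows from $\ln\mu\ge\eta\ln2\ge2\eta/3$.
\end{proof}

\section{Linear Classes}
\label{apx_linear}

Here we prove Theorem~\ref{thm_linear}. We compute the distribution from which SquareCB would sample. The analysis of SquareCB needs two things from the sampled actions: their estimated gaps must not be much larger than expected, and their squared errors must not be much smaller than expected. The second property depends on the unknown $\theta$, so we enforce it for every $\theta$ at once. This is a matrix inequality, and a matrix exponential can replace the list of weights.

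We use the theorem of \citet{lieb73}: for every symmetric matrix $H$, the function $Y\mapsto\tr\exp(H+\log Y)$ is concave on positive definite matrices. We also use that $\log$ and $\tr\exp$ are monotone in the semidefinite order $\preceq$.

\begin{proof}[Proof of Theorem~\ref{thm_linear}]
Let $\ell:=\ln(2KT)$ and $L:=B+\ell+\ln(1/\delta)$. We may assume $L\le KT$. Set $\gamma:=\sqrt{KT/L}$.

\emph{The learner.} On round $t$, let $u_t(a)$ be the prediction of $G$ at $(x_t,a)$ given the real examples $(x_s,a_s,r_s)_{s<t}$, clipped to $[0,1]$. Let $g_t(a):=\gap(u_t,a)$. Fix one maximizer of $u_t$. Give every other action $a$ the probability $p_t(a):=1/(K+\gamma g_t(a))$, and give the remainder to the maximizer. Then
\begin{equation}
\label{eq_igw}
\frac1{p_t(a)}\le K+\gamma g_t(a)\ \text{ for all }a,\qquad\bar g_t:=\sum_ap_t(a)g_t(a)\le\frac K\gamma.
\end{equation}
Let $y_{t,a}:=(\phi(x_t,a),-u_t(a))/\sqrt2$, a vector of norm at most $1$. There are $KT$ such vectors in total. Applying Gram--Schmidt as they arrive, we represent them isometrically in $\R^{KT}$. Define $M_{t,a}:=y_{t,a}y_{t,a}^\top$, $\bar M_t:=\sum_ap_t(a)M_{t,a}$, and
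\[ S_t:=\sum_{s\le t}\Big(\frac12\bar M_s-M_{s,a_s}\Big),\qquad\Psi_t:=\tr e^{S_t}+\exp\Big(\sum_{s\le t}(g_s(a_s)-2\bar g_s)\Big). \]
The learner picks $a_t$ to minimize $\Psi_t$ up to an additive error of $1/T$. All exponents have norm $O(T)$, so truncated Taylor series achieve this accuracy in $\mathrm{poly}(K,T)$ operations.

\emph{The potential.} We claim that the average of $\Psi_t$ over $a_t\sim p_t$ is at most $\Psi_{t-1}$. For the scalar term, this follows from
\[ \sum_ap_t(a)e^{g_t(a)}\le1+(e-1)\bar g_t\le e^{2\bar g_t}. \]
For the matrix term, $0\preceq M_{t,a}\preceq I$ implies $e^{-M_{t,a}}\preceq I-M_{t,a}/2$. Hence
\[ Y:=\sum_ap_t(a)e^{-M_{t,a}}\preceq I-\bar M_t/2\preceq e^{-\bar M_t/2}. \]
By Lieb's theorem and monotonicity,
\[ \sum_ap_t(a)\tr\exp\Big(S_{t-1}+\frac12\bar M_t-M_{t,a}\Big)\le\tr\exp\Big(S_{t-1}+\frac12\bar M_t+\log Y\Big)\le\tr e^{S_{t-1}}. \]
This proves the claim. It follows that $\Psi_T\le\Psi_0+1=KT+2\le e^\ell$, and therefore
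\begin{equation}
\label{eq_psi}
S_T\preceq\ell I,\qquad\sum_tg_t(a_t)\le\frac{2KT}\gamma+\ell.
\end{equation}

Let $f^*=\langle\theta,\phi(\cdot,\cdot)\rangle$ and $\varepsilon_t(a):=f^*(x_t,a)-u_t(a)$. Then $\varepsilon_t(a)=\langle\theta',y_{t,a}\rangle$, where $\theta'$ is the projection of $\sqrt2(\theta,1)$ to the span of all the $y_{t,a}$. We have $\|\theta'\|^2\le4$. Evaluating the quadratic form $S_T$ at $\theta'$ gives
\begin{equation}
\label{eq_transfer}
\sum_t\sum_ap_t(a)\varepsilon_t(a)^2\le2\sum_t\varepsilon_t(a_t)^2+8\ell.
\end{equation}

\emph{The regression error.} Let $d_t$ be the unclipped prediction of $G$ at $(x_t,a_t)$ minus $f^*(x_t,a_t)$. Inequality \eqref{eq_regression} reads $\sum_t(d_t^2-2d_t\xi_t)\le B$. By \eqref{eq_hoeffding} and Markov's inequality, with probability at least $1-\delta$ we have $\sum_t(d_t\xi_t/2-d_t^2/8)\le\ln(1/\delta)$. On this event,
\begin{equation}
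\label{eq_estimation}
\sum_t\varepsilon_t(a_t)^2\le\sum_td_t^2\le2B+8\ln\frac1\delta.
\end{equation}

\emph{The regret.} Let $a^*$ be an optimal action on round $t$. The regret of that round equals
\[ \varepsilon_t(a^*)-g_t(a^*)+g_t(a_t)-\varepsilon_t(a_t). \]
By the AM--GM inequality and \eqref{eq_igw},
\[ \varepsilon_t(a^*)\le\frac\gamma4p_t(a^*)\varepsilon_t(a^*)^2+\frac K\gamma+g_t(a^*),\qquad-\varepsilon_t(a_t)\le\frac\gamma4\varepsilon_t(a_t)^2+\frac1\gamma. \]
Summing over $t$ and using \eqref{eq_psi}, \eqref{eq_transfer} and \eqref{eq_estimation},
\[ \Reg\le\frac{(3K+1)T}\gamma+\ell+\frac\gamma4\Big(6B+24\ln\frac1\delta+8\ell\Big)\le\frac{4KT}\gamma+L+6\gamma L\le11\sqrt{KTL}. \qedhere \]
\end{proof}

\section{Lower Bound for Black-Box Reductions}
\label{apx_blackbox}

Here we prove Theorem~\ref{thm_blackbox}. We first run the reduction with a regression algorithm $G_0$ that learns each context separately. Then we hide a random pattern of rewards in the contexts that the reduction did not explore. On any fixed sequence of examples, a random pattern is very unlikely to predict much better than $G_0$. So we can modify $G_0$ to compete with the pattern on all sequences, without changing any answer that the reduction received.

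\begin{proof}[Proof of Theorem~\ref{thm_blackbox}]
Call action $1$ safe and action $2$ risky. At $(x,1)$, $G_0$ predicts $3/4$. At $(x,2)$, it predicts the weighted average of the constants $c\in\{0,\frac12,1\}$, with weights proportional to $\pi_c\exp(-L_x(c)/8)$. Here, $L_x(c)$ is the total square loss of $c$ on the past examples at $(x,2)$, and
\[ \pi_{1/2}:=\frac T{T+2},\qquad\pi_0=\pi_1:=\frac1{T+2}. \]
For $z\in[-1,2]$, the function $c\mapsto\exp(-(c-z)^2/8)$ is concave on $[0,1]$, since $|c-z|\le2$ there. Let $L_x(G_0)$ be the total loss of $G_0$ on the examples at $(x,2)$. Jensen's inequality and telescoping give $\exp(-L_x(G_0)/8)\ge\sum_c\pi_c\exp(-L_x(c)/8)$. Hence, with $\Lambda:=8\ln(T+2)$, every sequence of examples satisfies
\begin{equation}
\label{eq_g0}
L_x(G_0)\le L_x(\tfrac12)+\frac{16}T,\qquad L_x(G_0)\le\min(L_x(0),L_x(1))+\Lambda.
\end{equation}

Run the reduction with $G_0$ and contexts $x_t:=t$, paying $3/4$ for the safe action and $1/2$ for the risky action. Let $S\subseteq[T]$ be the set of rounds on which it plays the risky action. Let $\mathcal Q$ be the set of all prefixes of the example sequences in its calls, including those sequences themselves. Then $|\mathcal Q|\le qT$.

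Draw independent uniform signs $\sigma_x$ for $x\notin S$, and define
\[ f(x,1):=\frac34,\qquad f(x,2):=\begin{cases}1/2&\text{if }x\in S,\\(1+\sigma_x)/2&\text{if }x\notin S.\end{cases} \]
For a sequence $s$ of examples, let $\mathrm{ex}(s)$ be the total loss of $G_0$ on $s$ minus the total loss of $f$.

Fix $s\in\mathcal Q$. Let $n_x$ be the number of its examples at $(x,2)$, and let $C_x$ be the sum of $z-\frac12$ over their labels $z$. Then $|C_x|\le3n_x/2$. For $x\notin S$ we have $L_x(\frac12)-L_x(f(x,2))=\sigma_xC_x-n_x/4$. By \eqref{eq_g0},
\[ \mathrm{ex}(s)\le16+\sum_{x\notin S}Y_x,\qquad\text{where }Y_x:=\min\Big(\sigma_xC_x-\frac{n_x}4,\ \Lambda\Big). \]

We claim that $\E\exp(Y_x/(5\Lambda))\le1$. The variable $Y_x$ takes the values $y:=\min(|C_x|-n_x/4,\Lambda)$ and $-|C_x|-n_x/4$, each with probability $1/2$. The claim is clear if $y\le0$, so assume $y>0$. Since $n_x/4\ge|C_x|/6$, we have $y\le\frac56|C_x|$, and the second value is at most $-\frac76|C_x|\le-\frac75y$. With $u:=y/(5\Lambda)\in(0,1/5]$,
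\[ e^u+e^{-7u/5}\le(1+u+u^2)+\Big(1-\frac75u+u^2\Big)\le2, \]
which proves the claim.

Let $B':=16+5\Lambda\ln(4qT)=B-4$. By independence and Markov's inequality, $\Pr[\mathrm{ex}(s)>B']\le1/(4qT)$. So with probability at least $3/4$, we have $\mathrm{ex}(s)\le B'$ for all $s\in\mathcal Q$. With probability at least $1/2$, at least half of the signs are $+1$. Fix signs with both properties, and let $\ff:=\{f\}$.

Define $G$ as follows. Given a sequence of examples, $G$ predicts as $G_0$ if every prefix $s$ of the sequence, including the whole sequence, has $\mathrm{ex}(s)\le B'$. Otherwise, it predicts as $f$. A single example increases $\mathrm{ex}$ by at most $4$, and after switching to $f$, $G$ accumulates no further regret. Hence $G$ has regret $B$ for $\ff$.

Now run the reduction with $G$, contexts $x_t=t$ and noiseless rewards given by $f$. The algorithms $G$ and $G_0$ agree on all the calls of the first run, and $f$ agrees with all the rewards of the first run. By induction, the two runs are identical. The reduction loses $1/4$ on each round in $S$, and $1/4$ on each round $t\notin S$ with $\sigma_t=+1$. Therefore,
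\[ \Reg\ge\frac{|S|}4+\frac{T-|S|}8\ge\frac T8. \qedhere \]
\end{proof}

\end{document}
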